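# Optimal variable screening with multiple studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Related studies can jointly reveal features whose signals are too weak for any single study. Ma, Ren and Tseng proved that a two-step screening procedure recovers the features that are correlated with the response in all $K$ studies. Their theorem needs sub-Gaussian data, $\log^3p=o(n)$, few weak studies, and a wide gap between weak and strong correlations. We propose a procedure based on polynomial aggregation and weaken all four requirements. It needs only $4+\delta$ moments and $\log(pK)=o(n)$, and it lowers the required aggregate signal of $\kappa$ weak studies from $\log^2p+\sqrt{\kappa\log p}$ to the optimal $\log p+\sqrt{\kappa\log p}$. A gap is imposed only on the features to be discarded, and its order falls from $\sqrt{\log p}$ to $\sqrt{\log(2+K/\log p)}$, which is necessary for this rate when $K/\log p$ is large. The same procedure adapts to the whole distribution of a feature's signals across studies. For random effects, we give a condition on that distribution which is necessary and sufficient for recovery, up to constants and an arbitrarily small relative perturbation.

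## 1. Introduction

Genomic and other high-dimensional investigations are often repeated in several cohorts. Each cohort has far fewer subjects than features, and effect sizes vary between cohorts. Marginal screening (Fan and Lv, 2008; Bühlmann et al., 2010) is a common first step with such data. Ma, Ren and Tseng (2020), henceforth MRT, extended it to $K$ studies. Their target is the set of features whose marginal correlation vanishes in no study, and their Theorem 2 shows that the TSA-SIS procedure recovers this set with probability $1-O(p^{-L})$.

The closest optimality theory concerns group selection (Lounici et al., 2011; Kolar et al., 2011; Butucea et al., 2023). There the rate $\log p+\sqrt{K\log p}$ is known for Gaussian noise, but an inactive feature is zero in every study. In MRT's problem, a feature to be discarded may be strongly correlated with the response in an unknown set of studies. Composite nulls of this kind arise in partial conjunction testing (Benjamini and Heller, 2008; Liu and Lin, 2026). Carpentier and Verzelen (2019) treat a related composite null, the sparsity of a Gaussian mean vector. We know of no result that determines the signal strength or the gap needed for MRT's target.

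In this paper we address both questions. Theorem 1 reaches MRT's conclusion under strictly weaker conditions, using a new procedure. Theorem 2 shows that, for random effects, this one procedure is optimal for each distribution of signals and not only in the worst case. Theorem 3 shows that our aggregate rate and the order of our gap cannot be improved, and it quantifies what remains possible with a narrower gap.

Several tools are borrowed. Hellinger tests between convex sets go back to Le Cam (1986) and Birgé (1983). Our duality argument follows Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019), and the latter also combine duality with complex analysis. Unbiased estimation of approximating polynomials was used by Lepski et al. (1999) and Cai and Low (2011), and through U-statistics for non-Gaussian noise by Zhou et al. (2021). The influence function is Catoni's (2012), and our uniform bound is a localization argument as in Bartlett et al. (2005).

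Section 2 sets the notation, Section 3 describes the procedure, and Section 4 states its properties. Section 5 discusses limitations. The theorems are proved in Section 6 and the lemmas in the Appendix.

## 2. Model and Notation

We observe $K$ independent studies. Study $k$ supplies $n$ i.i.d. observations from
$$Y^{(k)}=\sum_{j=1}^p\beta_j^{(k)}X_j^{(k)}+\epsilon^{(k)},\tag{2.1}$$
where $p\ge3$ and the error is uncorrelated with the features. As in MRT, the coefficients of a feature are either all zero or all non-zero, and $\mathcal A$ collects the features of the second kind.

Let $Z_j^{(k)}$ and $W^{(k)}$ be the standardized versions of $X_j^{(k)}$ and $Y^{(k)}$, and put
$$\rho_j^{(k)}=E(Z_j^{(k)}W^{(k)}),\qquad \theta_j^{(k)}=\operatorname{var}(Z_j^{(k)}W^{(k)}),\qquad \mu_j^{(k)}=\rho_j^{(k)}\sqrt{n/\theta_j^{(k)}}.$$
The target is $\mathcal A^{[1]}=\{j:\min_k|\rho_j^{(k)}|\ne0\}$, with complement $\mathcal A^{[0]}$.

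Fix $L>0$, a tolerance $\varepsilon\in(0,1/100]$ and a gap $a>0$. Write
$$t=(L+1)\log p+\log K,\qquad N=100+K/t,\qquad \bar a=(1-\varepsilon)a,\qquad \mathcal N_a=\{0\}\cup\{x:|x|\ge a\}.$$
The number of weak studies of feature $j$, and its aggregate signal below level $w$, are
$$\kappa_j=\#\{k:|\mu_j^{(k)}|<a\},\qquad S_j(w)=\sum_k(\mu_j^{(k)})^2\,1\{|\mu_j^{(k)}|\le w\}.$$

Let $\zeta$ be standard normal with density $\phi$, and write $E_xf=Ef(x+\zeta)$. For laws $\nu_1,\nu_0$ on $\mathbb R$, define the affinity $A(\nu_1,\nu_0)=\int\{(\nu_1*\phi)(\nu_0*\phi)\}^{1/2}$. Let $\mathcal U_\varepsilon(\nu)$ be the convex set of laws of $s\mu$, where $\mu\sim\nu$ and $s\in[1-\varepsilon,1]$ have an arbitrary joint distribution. Define
$$H(\nu)=-K\log\sup\{A(\nu_1,\nu_0):\nu_1\in\mathcal U_\varepsilon(\nu),\ \nu_0(\mathcal N_{\bar a})=1\},\qquad V(\nu)=-\log\int e^{-x^2/8}d\nu(x).$$
Here $H$ measures the evidence that some signals lie inside the gap, and $V$ measures the evidence that no signal is zero.

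## 3. Screening procedure with multiple studies

### 3.1 Self-normalized confidence sets

The following construction is carried out for each pair $(j,k)$, and we suppress these indices. Let $\eta=\varepsilon/7$ and $r=\lceil1+2/(\eta\tau_0)\rceil$, where $\tau_0$ is the constant in (A1) below. Divide the study into $\lfloor n/r\rfloor$ blocks of size $r$, and compute the unbiased sample covariance of $X_j$ and $Y$ in each block.

Set aside $\lceil\eta\lfloor n/r\rfloor\rceil$ blocks as a pilot sample. Form $r(\hat\sigma-\hat\sigma')^2/2$ from disjoint pairs of their covariances. Average these values in groups of a constant size, specified in Appendix S1, and let $\hat\vartheta$ be the median of the averages. From the remaining covariances $\hat\sigma_1,\dots,\hat\sigma_m$, form
$$\xi_i=(1-4\eta)\hat\sigma_i\sqrt{n/\hat\vartheta},$$
with $\xi_i=0$ if $\hat\vartheta=0$.

Let $\psi$ be the odd function equal to $-\log(1-y+y^2/2)$ on $[0,1]$ and to $\log2$ on $[1,\infty)$. It is 1-Lipschitz and satisfies
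$$e^{\pm\psi(y)}\le1\pm y+y^2/2.\tag{3.1}$$
For $\mathcal I\subseteq[m]$ and $u\ge1$, put $\lambda=(2u|\mathcal I|/m)^{1/2}$ and
$$T=\lambda^{-1}\sum_{i\in\mathcal I}\psi(\lambda\xi_i/|\mathcal I|),\qquad J_u(\mathcal I)=\{y:|T-y|\le\sqrt{2um/|\mathcal I|}+\eta|y|\}.$$
We abbreviate $J_u([m])$ to $J_u$. Any two points $x,y\in J_u(\mathcal I)$ satisfy
$$(1-\eta)|y|-(1+\eta)|x|\le2\sqrt{2um/|\mathcal I|}.\tag{3.2}$$

### 3.2 Two-step screening by polynomial aggregation

Split $[m]$ into a set $\mathcal I_1$ of size $\lceil\eta m\rceil$ and its complement $\mathcal I_2$.

**Step 1. Evidence in each study.** Let
$$\hat l_j=\{k:J_t(\mathcal I_1)\text{ meets }[-a,a]\}.$$
Among the integers $1\le u\le\lceil a^2\rceil$, let $D_k^0$ be the largest with $0\notin J_u$. Let $D_k^1$ be the largest for which $J_u$ misses $\{y:|y|\ge(1-5\eta)a\}$. Each is zero if there is no such integer. Put
$$\hat\kappa_j=\#\{k:D_k^0\le2\},\qquad \hat N_j=100+\hat\kappa_j/t.$$

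**Step 2. Aggregation.** Put $R=2a+4\sqrt{t/\eta}$ and $d=\lceil5R^2/\eta^2\rceil$. For a real polynomial $Q(x)=\sum_{i\le d}c_ix^i$, define
$$\hat Q_k=\sum_{i\le d}c_i\binom{|\mathcal I_2|}{i}^{-1}\sum_{\mathcal B\subseteq\mathcal I_2,\,|\mathcal B|=i}\ \prod_{l\in\mathcal B}\xi_l^{(k)},\qquad \|Q\|_x^2=\sum_{i\ge0}\frac{(1-\eta)^iQ^{(i)}(x)^2}{i!}.$$
Let $\mathcal Q$ be the set of such polynomials with $Q(x)+\|Q\|_x^2\le2t/K$ on $\mathcal N_{\bar a}\cap[-R,R]$. Compute
$$\hat L_j=\sup_{Q\in\mathcal Q}\sum_{k\in\hat l_j}\psi(\hat Q_k),\qquad \hat M_j=\sum_{k=1}^K\Big[\min\{D_k^0-\tfrac32\log\hat N_j,\ D_k^1-\tfrac32\log N\}\Big]_+ .$$
With a sufficiently large absolute constant $C_1$, the retained set is
$$\hat{\mathcal A}^{[1]}=\{j:\ 0\notin J_t\text{ in every study, or }\hat L_j>C_1d,\text{ or }\hat M_j>40t\}.\tag{3.3}$$

**Remark 1.** The statistic $\hat L_j$ looks for a polynomial that is essentially non-positive on $\mathcal N_{\bar a}$ but has a large sum over the signals. Since $\hat Q_k$ is exactly unbiased given the pilot sample, no normal approximation error accumulates over studies. The search costs order $d\asymp t$, the same order as the adjustment for $p$ features. The statistic $\hat M_j$ handles a small number of larger signals.

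## 4. Theoretical properties

### 4.1 Assumptions and conditions

Below, $C_0$ is a sufficiently large constant depending only on $\varepsilon,q,M_1,\tau_0$.

**(A1)** For some $q>2$ and all $j,k$, the $q$th absolute moments of $Z_j^{(k)}$, $W^{(k)}$ and $Z_j^{(k)}W^{(k)}$ are at most $M_1$, and $\theta_j^{(k)}\ge\tau_0>0$.

**(A2)** $n\ge C_0t$ and $a^2\le M_1t$.

**(A3)** If $j\in\mathcal A^{[0]}$, then $\mu_j^{(k)}\in\mathcal N_a$ for all $k$.

**(A4)** Each $j\in\mathcal A^{[1]}$ satisfies at least one of the following:

- (a) $\min_k|\mu_j^{(k)}|\ge3\sqrt t$.
- (b) $H(\nu_j)\ge C_0t$, where $\nu_j$ is the empirical distribution of $\mu_j^{(1)},\dots,\mu_j^{(K)}$.
- (c) $S_j(w)\ge C_0(t+\sqrt{\kappa_jt})$ for some $w\in(0,a/2]$ with $a-w\ge4\sqrt{\log N}$.

The moment bounds in (A1) follow from bounded moments of order $4+\delta$. Condition (A2) allows both $p$ and $K$ to be exponential in $n$. Some condition like (A3) is unavoidable, since otherwise setting one tiny correlation to zero would move a feature to $\mathcal A^{[0]}$ undetectably. Condition (A4) imposes no gap on the features in $\mathcal A^{[1]}$. The procedure is not told $w$, $\kappa_j$, or which alternative holds.

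### 4.2 Consistency of the screening procedure

**Theorem 1.** Under (A1)–(A4),
$$P(\hat{\mathcal A}^{[1]}=\mathcal A^{[1]})\ge1-9p^{-L}.$$

For comparison, put
$$a_0=3(L+1+b)\sqrt{1.01\log p},\qquad w_0=(L+1+b)\sqrt{0.99\log p}.$$
MRT assume sub-Gaussian variables with $\theta_j^{(k)}\ge\tau_0$, together with $K=O(p^b)$, $\log^3p=o(n)$, $\kappa_j\log^2p=o(n)$, and (A3) with $a=a_0$. For $j\in\mathcal A^{[1]}$ they exclude signals of size in $[w_0,a_0)$. When $\kappa_j>0$, they also require $S_j(w_0)\ge C(\log^2p+\sqrt{\kappa_j\log p})$.

**Corollary 1.** Assume (A1), $K=O(p^b)$, $\log p=o(n)$, and (A3) with $a=a_0$. Suppose that each $j\in\mathcal A^{[1]}$ has either $\kappa_j=0$ or $S_j(w_0)\ge C(\log p+\sqrt{\kappa_j\log p})$, with $C$ large enough. Then $P(\hat{\mathcal A}^{[1]}=\mathcal A^{[1]})=1-O(p^{-L})$.

Indeed, $t\le(L+1+b)\log p+O(1)$, so $a_0\ge3\sqrt t$ for large $p$. Since $1+b\ge2\sqrt b$, we also have
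$$a_0-w_0\ge2.01(1+b)\sqrt{\log p}\ge4\sqrt{\log N}$$
for large $p$. Thus (a) or (c) applies, and (A2) holds after enlarging $M_1$. Every model covered by MRT's Theorem 2 is therefore covered by Theorem 1.

### 4.3 Optimality of the signal and gap conditions

MRT motivate their framework by random effects. We call (2.1) a *random effect model* if its parameters are drawn at random, the set $\mathcal A^{[1]}$ is fixed, and the signals $\mu_j^{(1)},\dots,\mu_j^{(K)}$ of each $j\in\mathcal A^{[1]}$ are i.i.d. from an effect law $\nu_j$.

**Theorem 2.** Assume (A2).

(i) Suppose a random effect model satisfies (A1) and (A3) almost surely, and $V(\nu_j)+H(\nu_j)\ge2C_0t$ for all $j\in\mathcal A^{[1]}$. Then $P(\hat{\mathcal A}^{[1]}=\mathcal A^{[1]})\ge1-10p^{-L}$.

(ii) Let $p$ be large, and let $\nu$ be any law on $\{0<|x|\le\varepsilon\sqrt n\}$ with $V(\nu)+H(\nu)\le(\log p)/20$. Then there is $\nu'\in\mathcal U_{2\varepsilon}(\nu)$ with the following property. Every estimator recovers $\mathcal A^{[1]}$ with probability at most $1/p$ in some Gaussian random effect model with gap $(1-2\varepsilon)a$, in which feature 1 satisfies (a) and all other features of $\mathcal A^{[1]}$ have effect law $\nu'$.

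When $K=O(p^b)$ we have $t\asymp\log p$, so the boundary is $V+H\asymp\log p$, whatever the shape of the effect law.

We now return to fixed effects. Call a level $S^*$ *insufficient* if every estimator recovers $\mathcal A^{[1]}$ with probability at most $1/p$ in some Gaussian model that satisfies (A3) and in which each $j\in\mathcal A^{[1]}$ satisfies (a) or $S_j(w)\ge S^*$.

**Theorem 3.** Assume (A2), $K\le p^b$, $0<w\le a/2$, and that $p$ is large. Constants may also depend on $L$ and $b$.

(i) For $1\le\kappa\le K$, the level $\frac1{20}\min\{\kappa w^2,\ \log p+\sqrt{\kappa\log p}\}$ is insufficient, even among models with all $\kappa_j\le\kappa$.

(ii) Put $\ell=\log N$, suppose $w\ge1$ and $a\le\sqrt\ell/2$, and define
$$\Lambda_\pm=\sqrt{\{(1\pm\varepsilon)^2a^2-w^2\}(\ell\pm a^2)}.$$
Then $S_j(w)\ge C\ell^4Ke^{-\Lambda_-}$ implies (b). If $N$ is large enough, the level $cKe^{-\Lambda_+}$ is insufficient.

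Part (i) uses the classical random sign prior (Ingster and Suslina, 2003). It shows that the rate in (c) is optimal, because $S_j(w)\le\kappa_jw^2$ always holds.

In part (ii), $a\le0.4\sqrt{\log N}$ gives $\Lambda_+\le0.44\log N$. The necessary signal then exceeds $\sqrt{Kt}$ by a factor of order at least $N^{0.06}$, so the order of the gap in (c) is also optimal. Recovery nevertheless remains possible with a bounded gap and a vanishing average signal. If $a=o(\sqrt{\log N})$, the critical level is
$$K\exp\Big[-\{1+O(\varepsilon)+o(1)\}\sqrt{(a^2-w^2)\log(K/\log p)}\Big].$$

### 4.4 Partial faithfulness and sure screening

Under partial faithfulness (Bühlmann et al., 2010), a zero marginal correlation forces a zero coefficient in that study. As MRT observe, this gives $\mathcal A\subseteq\mathcal A^{[1]}$. Theorem 1 then yields the following.

**Corollary 2.** Under (A1)–(A4) and partial faithfulness in each study, $P(\mathcal A\subseteq\hat{\mathcal A}^{[1]})\ge1-9p^{-L}$.

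## 5. Discussion

Our guarantees concern the procedure (3.3), and we make no new claim about TSA-SIS itself. The lower bounds concern MRT's target $\mathcal A^{[1]}$ rather than $\mathcal A$. The procedure needs $a$ and the constants in (A1). Its numerical constants are conservative, and we report no experiments.

The supremum defining $\hat L_j$ is not a concave maximization, and we do not know an efficient algorithm for it. If $w$ is fixed in advance, however, the proof for (a) and (c) uses only $K+1$ non-random polynomials, one for each value of $\kappa_j$. Corollary 1 thus remains valid when $\mathcal Q$ is replaced by this finite list. Sharp constants and a fast, fully adaptive version are left open.

## 6. Proofs

Constants $c,C$ may change from line to line. Except in the proof of Theorem 3(ii), they do not depend on $C_0$. We fix a feature $j$ and write $\mu_k=\mu_j^{(k)}$. By (A2), we have $t\le d\le Ct$ and $d\le\eta|\mathcal I_2|$. We begin with five lemmas.

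**Lemma 1.** Assume (A1) and (A2). Outside an event of probability $Ke^{-t}$ determined by the pilot samples, the following hold conditionally on those samples.

(i) In study $k$, the $\xi_i$ are i.i.d. with variance at most $(1-4\eta)m$ and mean $x_k=s_k\mu_k$, where $s_k\in[1-5\eta,1]$.

(ii) $P\{x_k\notin J_u(\mathcal I)\}\le2e^{-u}$ whenever $|\mathcal I|\ge\eta m$ and $1\le u\le t+a^2+1$.

**Lemma 2.** In the setting of Lemma 1(i), the following hold for polynomials of degree at most $d$.

(i) $E\hat Q_k=Q(x_k)$ and $E\hat Q_k^2\le\|Q\|_{x_k}^2$.

(ii) Fix $l\subseteq[K]$. With probability at least $1-e^{-t}$, simultaneously for all $Q$,
$$\sum_{k\in l}\psi(\hat Q_k)\le\sum_{k\in l}\{Q(x_k)+\|Q\|_{x_k}^2\}+Cd,$$
where $C$ is an absolute constant.

(iii) For each measurable $f$ with $|f|\le1$, there is a $Q$ such that, for both signs and all $|x|\le R$,
$$\pm Q(x)+\|Q\|_x^2\le\tfrac18E_x(\pm f+f^2/4)+1/K.$$

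**Lemma 3.** Let $\mathcal U$ be a non-empty convex set of laws, let $a'>0$, and put
$$h=1-\sup\{A(\nu_1,\nu_0):\nu_1\in\mathcal U,\ \nu_0(\mathcal N_{a'})=1\}.$$
There is an $f$ with $|f|\le1$ such that $E_x(f+f^2/2)\le0$ on $\mathcal N_{a'}$ and $\int E_x(f-f^2/2)\,d\nu_1(x)\ge h/2$ for all $\nu_1\in\mathcal U$.

For the next lemma, put $\Delta(\mu)=\min\{(1-\varepsilon)|\mu|,(\bar a-|\mu|)_+\}$. Given $C_2\ge1$, consider two properties of the signals.

- **(P1)** Some $f$ with $|f|\le1$ satisfies $E_x(f+f^2/4)\le t/K$ on $\mathcal N_{\bar a}$ and $\sum_k\min_{s\in[1-\varepsilon,1]}E_{s\mu_k}(f-f^2/4)\ge C_2t$.
- **(P2)** $\sum_k\Delta(\mu_k)^2\ge C_2(K+t)\log N$.

**Lemma 4.** Let $\mu_1,\dots,\mu_K$ be independent, and let $\nu$ be the average of their laws. If $H(\nu)\ge C_0t$ with $C_0$ large enough in terms of $C_2$, then (P1) or (P2) holds with probability at least $1-e^{-t}$. In particular, one of them holds if the $\mu_k$ are non-random.

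The lower bounds use the following Gaussian models. In each study, let $X_1,G_2,\dots,G_p\sim N(0,1)$ and $\epsilon\sim N(0,\eta)$ be independent, and set
$$Y=X_1+\epsilon,\qquad X_j=\frac{x_j^{(k)}}{\sqrt{(1+\eta)n}}X_1+G_j\quad(j\ge2).\tag{6.1}$$

**Lemma 5.** Assume (A2) and let $p$ be large.

(i) In (6.1), feature 1 satisfies (a) and has $\kappa_1=0$. For $j\ge2$, the signal $\mu_j^{(k)}$ is an odd, strictly increasing function of $x=x_j^{(k)}$. It lies between $x/(1+\varepsilon)$ and $x$ when $|x|\le\varepsilon\sqrt n$, a range that includes $|x|\le2a$.

(ii) Let $\Pi_0$ be a law on vectors in $\mathbb R^K$ having a zero coordinate, and let $\Pi_1$ be a law on vectors having none. Suppose their convolutions with $N(0,I_K)$ have Hellinger affinity at least $p^{-1/10}$. Independently for $j\ge2$, draw $x_j$ from $\Pi_1$ with probability $p^{-1/2}$ and from $\Pi_0$ otherwise. Then every estimator recovers $\mathcal A^{[1]}$ with probability at most $1/(2p)$.

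### Proof of Theorem 1

It suffices to show that feature $j$ is misclassified with probability at most $9Ke^{-t}=9p^{-L-1}$. Condition on pilot samples for which Lemma 1 holds.

*Preliminary events.* Outside probability $4Ke^{-t}$, each $x_k$ lies in both $J_t$ and $J_t(\mathcal I_1)$. By (3.2), the second inclusion gives
$$\{k:|x_k|\le a\}\subseteq\hat l_j\subseteq\{k:|x_k|\le R\}.\tag{6.2}$$
When studying $\hat L_j$, we further condition only on the data in $\mathcal I_1$. These determine $\hat l_j$ and are independent of the $\hat Q_k$.

Let $e_k$ be the largest integer $1\le u\le\lceil a^2\rceil$ with $x_k\notin J_u$, or zero if there is none. The $e_k$ are independent, and $P(e_k=u)\le2e^{-u}$. Hence, for $N'\ge1$,
$$E\exp\{\tfrac23(e_k-\tfrac32\log N')_+\}\le1+\frac2{N'}\sum_{u\ge1}e^{-u/3}\le1+\frac6{N'}.$$
Put $N_j=100+\kappa_j/t$. By Markov's inequality, outside probability $2e^{-t}$,
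$$\sum_k(e_k-\tfrac32\log N)_+\le20t,\qquad \sum_{k:|\mu_k|<a}\{e_k-\tfrac32\log(N_j/2)\}_+\le20t.\tag{6.3}$$

We also have the deterministic bounds
$$\max(D_k^0,e_k)+1\ge\frac{\min(\mu_k^2,a^2)}9,\qquad \max(D_k^1,e_k)+1\ge\frac{(\bar a-|\mu_k|)_+^2}8.\tag{6.4}$$
To see this, let $u$ be the left side of either bound. The claim is trivial if $u>\lceil a^2\rceil$. Otherwise $J_u$ contains $x_k$, and it also contains $0$ or a point of modulus at least $(1-5\eta)a$, respectively. Now apply (3.2).

*Features in $\mathcal A^{[0]}$.* Some $x_k$ is zero, so the first rule in (3.3) does not retain $j$. All $x_k$ lie in $\mathcal N_{\bar a}$. Thus (6.2) and Lemma 2(ii) give $\hat L_j\le2t+Cd\le C_1d$ outside probability $e^{-t}$.

Each of the $\kappa_j$ studies with zero signal has $D_k^0=e_k$, and $P(e_k\le2)\ge3/4$. Therefore $Ee^{-\hat\kappa_j}\le e^{-\kappa_j/2}$. Outside probability $e^{-t}$, we get $\hat\kappa_j\ge\kappa_j/2-t$ and hence $\hat N_j\ge N_j/2$. The remaining studies have $D_k^1\le e_k$. By (6.3), $\hat M_j\le40t$, so $j$ is discarded.

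*Alternative (a).* If $0\in J_t$ in some study, then (3.2) gives $3(1-6\eta)\sqrt t\le2\sqrt{2t}$, which is false. So $j$ is retained.

*Alternative (b).* By Lemma 4, it suffices to show that (P1) and (P2) each lead to retention when $C_2$ is large.

Under (P1), take $Q$ from Lemma 2(iii). Then $Q\in\mathcal Q$. Each study outside $\hat l_j$ has $x_k\in\mathcal N_{\bar a}$ and so contributes at most $t/K$ to the sum in (P1). It follows that
$$\sum_{k\in\hat l_j}\{Q(x_k)-\|Q\|_{x_k}^2\}\ge(C_2-1)t/8-1.$$
By (3.1) and Lemma 2(i), $Ee^{-\psi(\hat Q_k)}\le\exp\{-Q(x_k)+\|Q\|_{x_k}^2\}$. Outside probability $e^{-t}$, we therefore have $\hat L_j\ge(C_2-1)t/8-1-t>C_1d$.

Under (P2), note that (6.4) gives $\min(D_k^0,D_k^1)\ge\Delta(\mu_k)^2/9-e_k-1$. Using $\hat N_j\le N$ and (6.3),
$$\hat M_j\ge\tfrac19\sum_k\Delta(\mu_k)^2-K-3K\log N-20t>40t.$$

*Alternative (c).* Put $B=\sqrt{N_j}\ge10$ and $\gamma=(\bar a+w)/2$. Then
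$$\gamma-w=\bar a-\gamma\ge0.49(a-w)\ge1.96\sqrt{\log N}>4.$$
Let $\chi$ be the indicator of $[-\gamma,\gamma]$, and define
$$g(y)=\{\min(y^2,B)-E\min(\zeta^2,B)\}\chi(y),\qquad f=\frac g{2B}-\frac\chi{B^2}.$$
We have $|f|\le1$ and $f^2/4\le g^2/(8B^2)+\chi/(2B^4)$. Since $E_0g\le0$, $E_0g^2\le2$ and $E_0\chi\ge0.99$, we get $E_0(f+f^2/4)\le0$. For $|x|\ge\bar a$ we have $E_x\chi\le1/(2N)$. So $f$ meets the first requirement of (P1).

For the second requirement, start from
$$E_x(f-f^2/4)\ge\frac{E_xg}{2B}-\frac{E_xg^2}{8B^2}-\frac{2E_x\chi}{B^2}.\tag{6.5}$$

Suppose $|x|\ge2$. The function $g$ is at least $-1$, is negative only on $[-1,1]$, and is at least $3$ on $\{2\le|y|\le4\}$. Under $N(x,1)$ the latter set is at least as likely as the former. Hence $E_x|g|\le2E_xg$ and $E_xg^2\le2BE_xg$. The first two terms of (6.5) thus sum to at least $E_x|g|/(8B)\ge0$. If also $|x|\le w$, then $E_x|g|\ge P(0\le\zeta\le1)\{\min(x^2,B)-1\}$.

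Suppose $|x|<2$. Then $E_xg^2\le C$, and
$$E_xg\ge\int_0^B\big[P(\zeta^2\le u)-P\{(x+\zeta)^2\le u\}\big]du-B\,P(|\zeta|>\gamma-2)\ge cx^2-CB/N.$$
Here the integrand is non-negative. For $u\le1$, we used
$$P\{(x+\zeta)^2\le u\}=E\{e^{-x^2/2}\cosh(x\zeta);\ \zeta^2\le u\}\le e^{-x^2(1-u)/2}P(\zeta^2\le u).$$

Now sum (6.5) over $x=s_k\mu_k$, for arbitrary $s_k\in[1-\varepsilon,1]$. At most $\kappa_j$ terms have $|x|<2$. The terms $E_x\chi$ sum to at most $\kappa_j+t$, and $\kappa_j\le tB^2\le tN$. The sum in (P1) is therefore at least
$$\frac cB\sum_{k:|\mu_k|\le w}\min(\mu_k^2,B)-Ct.$$
If (P1) holds, we are done. Otherwise,
$$\sum_{k:|\mu_k|\le w}\min(\mu_k^2,B)\le CtB,\tag{6.6}$$
and we show that $\hat M_j$ is large.

If $|\mu_k|\ge a$ and $D_k^0\le2$, then (6.4) gives $e_k\ge\frac{16}9\log N-1\ge\frac32\log N+\frac14$. By (6.3) there are at most $80t$ such studies, so $\hat N_j\le2N_j$.

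Next let $|\mu_k|\le w$, so that $|\mu_k|\le a-w$. If $e_k<\mu_k^2/9-1$, then (6.4) gives
$$D_k^0\ge\mu_k^2/9-1,\qquad D_k^1\ge(a-w)^2/9-1\ge\tfrac32\log N+\mu_k^2/60-1.$$
The $k$th term of $\hat M_j$ is then at least $\mu_k^2/60-2\log N_j$. If instead $e_k\ge\mu_k^2/9-1$, the same lower bound holds for the $k$th term of the second sum in (6.3). Using $\log N_j\le B$ and (6.6), we obtain
$$60(\hat M_j+20t)\ge\sum_{k:|\mu_k|\le w}(\mu_k^2-120\log N_j)_+\ge S_j(w)-CtB.$$
Since $tB\le10(t+\sqrt{\kappa_jt})$, condition (c) gives $\hat M_j>40t$ for large $C_0$.

In every case, the exceptional probabilities total at most $9Ke^{-t}$. ∎

### Proof of Theorem 2

(i) If $V(\nu_j)\ge C_0t$, then (a) fails with probability at most $Ke^{9t/8-V(\nu_j)}\le e^{-t}$. Otherwise $H(\nu_j)\ge C_0t$, and Lemma 4 gives (P1) or (P2) outside probability $e^{-t}$. Condition on the parameters and apply the proof of Theorem 1.

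(ii) Choose $\nu_1\in\mathcal U_\varepsilon(\nu)$ and $\nu_0$ on $\mathcal N_{\bar a}$ with $A(\nu_1,\nu_0)^K\ge e^{-H(\nu)}/2$. Take
$$\Pi_1=\nu_1^{\otimes K},\qquad \Pi_0=\delta_0\otimes\nu_0^{\otimes(K-1)}.\tag{6.7}$$
Affinity is jointly concave, and $A(\delta_x,\delta_y)=e^{-(x-y)^2/8}$. Hence $A(\nu_1,\delta_0)\ge e^{-V(\nu_1)}\ge e^{-V(\nu)}$. The affinity in Lemma 5(ii) is thus at least $p^{-1/20}/2\ge p^{-1/10}$.

Let $\nu'$ be the image of $\nu_1$ under the map in Lemma 5(i). Then $\nu'\in\mathcal U_{2\varepsilon}(\nu)$, and the gap is at least $(1-2\varepsilon)a$. Lemma 5(ii) bounds the success probability averaged over the random set $\mathcal A^{[1]}$. The bound therefore holds for some fixed value of that set. ∎

### Proof of Theorem 3

(i) Define $x>0$ by $\kappa x^2=\frac1{10}\min\{\kappa w^2,\log p+\sqrt{\kappa\log p}\}$. Let the first $\kappa$ coordinates be zero under $\Pi_0$, and let them be $\pm x$ with independent random signs under $\Pi_1$. Let all other coordinates equal $2a$ under both laws.

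The Kullback–Leibler divergence of the Gaussian convolutions satisfies
$$\mathrm{KL}\le\log(1+\chi^2)=\kappa\log\cosh(x^2)\le\kappa\min(x^2,x^4)\le(\log p)/5.$$
The affinity is at least $e^{-\mathrm{KL}/2}\ge p^{-1/10}$. Features drawn from $\Pi_1$ have $S_j(w)\ge\kappa x^2/2$, so Lemma 5 proves the claim.

(ii) *Sufficiency.* Suppose (b) fails. Then some $\nu_1\in\mathcal U_\varepsilon(\nu_j)$ and some $\nu_0$ on $\mathcal N_{\bar a}$ satisfy $1-A(\nu_1,\nu_0)\le\min(1,C_0t/K)\le C/N$. Their Gaussian convolutions are within $CN^{-1/2}$ in $L^1$. Their Fourier transforms therefore satisfy
$$|\hat\nu_1(\omega)-\hat\nu_0(\omega)|\le Ce^{-(\ell-\omega^2)_+/2}.\tag{6.8}$$

Put $\Omega=\sqrt{\ell-a^2}$. With $I_0$ the modified Bessel function, use the Kaiser–Bessel window
$$g(x)=\frac{I_0(\Omega\sqrt{\bar a^2-x^2})-1}{2\bar a}\,1\{|x|\le\bar a\},\qquad \hat g(\omega)=\frac{\sinh(\bar a\sqrt{\Omega^2-\omega^2})}{\bar a\sqrt{\Omega^2-\omega^2}}-\frac{\sin(\bar a\omega)}{\bar a\omega}.$$
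This classical formula follows by averaging $\exp\{\bar a(\Omega u_1+\tau u_3)\}$ over the unit sphere of $\mathbb R^3$ and continuing analytically in $\tau$.

The inequality $2\bar ay\le a^2+y^2$ gives $|\hat g(\omega)|\le2e^{(\ell-\omega^2)_+/2}$. The mean value theorem gives $|\hat g(\omega)|\le3\Omega^2/\omega^2$ for $|\omega|\ge2\Omega$.

The function $g_1(x)=g(x)\{1-\cos(x/\ell)\}$ is continuous, non-negative, and zero on $\mathcal N_{\bar a}$. Its transform is a combination of shifts of $\hat g$ by at most $1/\ell$. So $\hat g_1$ obeys the same two bounds up to constants, the second for $|\omega|\ge3\sqrt\ell$. Fourier inversion and (6.8) give
$$\int g_1\,d\nu_1=\int g_1\,d(\nu_1-\nu_0)\le C\sqrt\ell.$$
Since $I_0(z)-1\ge ce^z/z$ for $z\ge1$, we have $g_1(x)\ge c\ell^{-7/2}e^{\Lambda_-}x^2$ on $[-w,w]$. Also $\int_{|x|\le w}x^2d\nu_1\ge(1-\varepsilon)^2S_j(w)/K$. Hence $S_j(w)\le C\ell^4Ke^{-\Lambda_-}$, and enlarging $C$ proves sufficiency.

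*Necessity.* Now put
$$a'=(1+\varepsilon)a,\qquad N'=\frac{100K}{\log p},\qquad \Omega^2=\log N'+\frac{a'^2}8,\qquad \alpha=\tfrac13e^{-\Omega\sqrt{a'^2-w^2}}.$$
Since $\log N'\le\ell+C$, we have $\alpha\ge ce^{-\Lambda_+}\ge cN^{-0.6}$. Apply Lemma 3 to $\mathcal U=\{\nu_1:\nu_1(\{w\})\ge\alpha\}$. We claim that $h<2/N'$.

Suppose not. With $f$ from Lemma 3, write $G(x)=E_xf$, $v(x)=E_xf^2$ and $\varrho=2\alpha G(w)$. For $x\in\mathcal N_{a'}$, we have $G(x)\le-v(x)/2$ and
$$\alpha G(w)+(1-\alpha)\{G(x)-v(x)/2\}\ge1/N'.$$
It follows that $\varrho\ge1/N'$, and that $|G|\le\varrho$ and $v\le\varrho$ on $\mathcal N_{a'}$. For $\lambda\in[0,1]$,
$$\phi(y-\lambda a')\le e^{a'^2/8}\phi(y)^{1-\lambda}\phi(y-a')^\lambda.$$
Hölder's inequality, applied on each side of zero, gives $v\le e^{a'^2/8}\varrho$ on all of $\mathbb R$. The entire extension of $G$ therefore satisfies
$$|G(x+iy)|\le e^{y^2/2}\sqrt{v(x)}\le\varrho\,e^{(y^2+\Omega^2)/2}.$$

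Consider $F(z)=\varrho^{-1}G(z)\exp(-\Omega\sqrt{a'^2-z^2})$, with the principal root. It is analytic and bounded on the strip $|\operatorname{Im}z|<\Omega$ with the real rays $|x|\ge a'$ removed. Its modulus has limits at most one on the rays. The same holds on the edges of the strip, because $\operatorname{Re}\sqrt{a'^2-z^2}\ge|\operatorname{Im}z|$. The Phragmén–Lindelöf principle gives $|F(w)|\le1$. But $F(w)=3/2$ by the definitions of $\alpha$ and $\varrho$. This contradiction proves the claim.

Choose $\nu_1\in\mathcal U$ and $\nu_0$ on $\mathcal N_{a'}$ with $A(\nu_1,\nu_0)>1-2/N'$. Average each with $\delta_0$, and then move the atom of $\nu_1$ at zero to a nearby non-zero point. By concavity and continuity, the strict inequality persists and $A(\nu_1,\delta_0)\ge1/3$. The priors (6.7) then give affinity at least $p^{-1/25}/3\ge p^{-1/10}$.

A vector drawn from $\Pi_1$ has at least $K\alpha/4$ coordinates equal to $w$, outside probability $e^{-K\alpha/16}$. This probability is at most $p^{-2}$ for large $N$, since $K\alpha\ge ctN^{0.4}$. So with prior probability at least $1/2$, every feature drawn from $\Pi_1$ has $S_j(w)\ge cKe^{-\Lambda_+}$. Lemma 5 completes the proof. ∎

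## Appendix

### S1. Proof of Lemma 1

By location and scale invariance, we may work with $Z$ and $W$. A block covariance equals
$$\hat\sigma=\frac1r\sum_iZ_iW_i-\frac1{r(r-1)}\sum_{i\ne i'}Z_iW_{i'}.$$
Hence $E\hat\sigma=\rho$ and $E|\hat\sigma|^q\le C$. Moreover,
$$\vartheta:=r\operatorname{var}(\hat\sigma)=\theta+\frac{1+\rho^2}{r-1}\in[\theta,(1+\eta)\theta].$$

The pilot variables $r(\hat\sigma-\hat\sigma')^2/2$ have mean $\vartheta\ge\tau_0$ and a bounded moment of order $q/2>1$. The weak law of large numbers holds uniformly over such distributions. We can therefore choose a constant group size for which a group average lies in $[(1-\eta)\vartheta,(1+\eta)\vartheta]$ with probability at least $3/4$. By Hoeffding's inequality, the median lies there outside probability $e^{-cn}\le e^{-t}$. A union bound over studies gives the exceptional probability $Ke^{-t}$.

On the remaining event, $s_k=(1-4\eta)(\theta/\hat\vartheta)^{1/2}\in[1-5\eta,1]$. Since $mr\ge(1-2\eta)n$,
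$$\operatorname{var}(\xi_i)\le\frac{(1-4\eta)^2m}{(1-2\eta)(1-\eta)}\le(1-4\eta)m.$$

For (ii), inequality (3.1) gives $Ee^{\pm\lambda T}\le\exp\{\pm\lambda x_k+\lambda^2(m+x_k^2)/(2|\mathcal I|)\}$. Outside probability $2e^{-u}$, therefore,
$$|T-x_k|\le\sqrt{2um/|\mathcal I|}+\lambda x_k^2/(2|\mathcal I|).$$
We have $|x_k|\le\sqrt{n/\tau_0}$, $\lambda\le C\sqrt t$ and $|\mathcal I|\ge cn$. By (A2), the last term is at most $\eta|x_k|$. ∎

### S2. Proof of Lemma 2

(i) Put $m_2=|\mathcal I_2|\ge(1-2\eta)m$. Let $U_i$ be the average of $\prod_{l\in\mathcal B}(\xi_l-x_k)$ over subsets $\mathcal B\subseteq\mathcal I_2$ of size $i$. Expanding the products gives $\hat Q_k=\sum_iQ^{(i)}(x_k)U_i/i!$. The $U_i$ are orthogonal, $U_0=1$, and for $i\le d$,
$$EU_i^2=\binom{m_2}i^{-1}\operatorname{var}(\xi_1)^i\le i!\Big\{\frac{(1-2\eta)m_2}{m_2-d}\Big\}^i\le i!\,(1-\eta)^i.$$
Both claims follow.

(ii) Let $\|Q\|_*^2=\sum_{k\in l}E\hat Q_k^2$, and define
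$$\mathcal W(z)=\sup_{\|Q\|_*\le z}\sum_{k\in l}\{\psi(\hat Q_k)-E\psi(\hat Q_k)\}.$$
By continuity, the supremum can be taken over a countable set. Let $\sigma_k$ be independent random signs. Symmetrization and the contraction principle give
$$E\mathcal W(z)\le2E\sup_{\|Q\|_*\le z}\sum_{k\in l}\sigma_k\hat Q_k\le2z\sqrt{d+1}.$$
The last step is the Cauchy–Schwarz inequality in an orthonormal basis for $\|\cdot\|_*$, modulo its null space.

We use Theorem 1.1 of Klein and Rio (2005). It concerns a countable supremum $\mathcal W$ of sums of independent centered terms bounded by one, where each sum has variance at most $z^2$. It states that
$$P(\mathcal W\ge E\mathcal W+y)\le\exp\Big\{-\frac{y^2}{2(z^2+2E\mathcal W)+3y}\Big\}.$$
Apply it to $\mathcal W(z_i)/2$, where $z_i^2=2^id$, with error probability $e^{-t-i-1}$. Outside probability $e^{-t}$, for all $i\ge0$,
$$\mathcal W(z_i)\le C(z_i\sqrt{d+i}+d+i)\le z_i^2/4+C'd.$$
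Given $Q$, the smallest $i$ with $\|Q\|_*\le z_i$ has $z_i^2\le2\|Q\|_*^2+d$. So the centered sum is at most $\|Q\|_*^2/2+Cd$. Finally, (3.1) gives $E\psi(\hat Q_k)\le Q(x_k)+E\hat Q_k^2/2$. Add these bounds and apply (i).

(iii) The function $G(x)=E_xf$ extends to an entire function. For entire $F$ and $s>0$, put
$$\|F\|_{x,s}^2=\sum_i\frac{s^i|F^{(i)}(x)|^2}{i!}=\frac1{\pi s}\int_{\mathbb C}|F(z)|^2e^{-|z-x|^2/s}\,d^2z.$$
The equality follows by integrating the Taylor series in polar coordinates. Parseval's identity for Hermite polynomials gives $\|G\|_{x,1}^2=E_xf^2\le1$.

Let $G_d$ be the Taylor polynomial of $G$ at zero of degree $d$. Put $s_1=1-\eta$ and $s_2=1-\eta/2$. The series formula gives $\|G-G_d\|_{0,s_2}^2\le s_2^{d+1}$. By the Cauchy–Schwarz inequality,
$$|z|^2/s_2\le|z-x|^2/s_1+x^2/(s_2-s_1).$$
For $|x|\le R$, the integral formula therefore gives
$$\|G-G_d\|_{x,s_1}^2\le2\exp(2R^2/\eta-\eta d/2)\le e^{-2t}\le K^{-2}.$$
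Thus $|G_d(x)-G(x)|\le1/K$ and $\|G_d\|_x^2\le2E_xf^2+2/K^2$. Take $Q=G_d/8$. ∎

### S3. Proof of Lemma 3

Let $\nu_1$ range over $\mathcal U$, and let $\nu_0$ range over all finite positive measures on $\mathcal N_{a'}$, including the zero measure. With $p_i=\nu_i*\phi$, define
$$\Psi(f;\nu_1,\nu_0)=\int(f-f^2/2)p_1-\int(f+f^2/2)p_0.$$
This is affine in $(\nu_1,\nu_0)$. In $f$, it is concave and upper semicontinuous on the weak-$*$ compact unit ball of $L^\infty$. Under these conditions, the minimax theorem of Fan (1953) gives $\max_f\inf\Psi=\inf\max_f\Psi$.

For fixed measures, the maximizer is $f=(p_1-p_0)/(p_1+p_0)$. If $\nu_0$ has mass $\lambda$, the maximum is
$$\frac12\int\frac{(p_1-p_0)^2}{p_1+p_0}\ge\frac12\int(\sqrt{p_1}-\sqrt{p_0})^2\ge\frac{1+\lambda-2\sqrt\lambda(1-h)}2\ge\frac{1-(1-h)^2}2\ge\frac h2.$$
So a single $f$ has $\Psi\ge h/2$ for all $(\nu_1,\nu_0)$. Taking $\nu_0=\lambda\delta_x$ with $\lambda\to\infty$ gives the first assertion. Taking $\nu_0=0$ gives the second. ∎

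### S4. Proof of Lemma 4

Apply Lemma 3 with $\mathcal U=\mathcal U_\varepsilon(\nu)$ and $a'=\bar a$, so that $H(\nu)=-K\log(1-h)$.

Suppose first that $Kh\ge32C_2t$. Let $\Gamma(\mu)=\min_{s\in[1-\varepsilon,1]}E_{s\mu}(f-f^2/4)$, and let $v(\mu)$ be $E_{s\mu}f^2$ at the smallest minimizer. Lemma 3 gives $\int(\Gamma-v/4)\,d\nu\ge h/2$. Since $|\Gamma|\le5/4$ and $\Gamma^2\le2v$,
$$e^{-\Gamma/8}\le1-\Gamma/8+\Gamma^2/64\le1-(\Gamma-v/4)/8.$$
By independence, $E\exp\{-\sum_k\Gamma(\mu_k)/8\}\le e^{-Kh/16}$. Thus $\sum_k\Gamma(\mu_k)\ge Kh/4$ outside probability $e^{-Kh/32}\le e^{-t}$, and (P1) follows.

Suppose next that $Kh<32C_2t$. If $h\le1/2$, then $H(\nu)\le2Kh<64C_2t$, which is excluded for large $C_0$. So $h>1/2$, which gives $K\le64C_2t$ and $N\le100+64C_2$.

For each $\mu$, there are $s\in\{1-\varepsilon,1\}$ and $y\in\mathcal N_{\bar a}$ with $|s\mu-y|=\Delta(\mu)$. Joint concavity of the affinity gives $1-h\ge\int e^{-\Delta^2/8}d\nu$. By independence and the arithmetic–geometric mean inequality,
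$$E\exp\Big\{-\sum_k\Delta(\mu_k)^2/8\Big\}\le(1-h)^K=e^{-H(\nu)}.$$
Outside probability $e^{-t}$, we get $\sum_k\Delta(\mu_k)^2\ge8(C_0-1)t$. This implies (P2) for large $C_0$. ∎

### S5. Proof of Lemma 5

(i) Gaussian pairs have $\theta=1+\rho^2$. Feature 1 therefore has $\mu^2=n/(2+\eta)$, which exceeds $9t$ and $a^2$ by (A2). For $j\ge2$, put $\alpha^2=x^2/\{(1+\eta)n\}$. Then
$$\mu=\frac{x}{\sqrt{(1+\eta)\{(1+\eta)(1+\alpha^2)+\alpha^2\}}}.$$
This is odd and strictly increasing in $x$. If $|x|\le\varepsilon\sqrt n$, then $\alpha^2\le\eta$ and the denominator lies in $[1,1+\varepsilon]$. Condition (A2) also gives $2a\le\varepsilon\sqrt n$.

(ii) Condition on all observations of $(X_1,Y)$, whose law does not involve the $x_j$. Outside probability $Ke^{-cn}\le p^{-2}$, the sum of squares of $X_1$ is at most $(1+\eta)n$ in every study. On this event, the data of feature $j$ in study $k$ have a normal sufficient statistic with mean $x_j^{(k)}$ and variance at least one. Adding noise cannot decrease affinity. So the two conditional laws of the data of feature $j$ have affinity at least $p^{-1/10}$.

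For any two densities, $\int\min(p_0,p_1)\ge\frac12(\int\sqrt{p_0p_1})^2$. The Bayes error in classifying feature $j$ is thus at least $p^{-7/10}/2$. The features and their labels are conditionally independent across $j$, so the best probability of classifying all of them correctly is the product of the individual best probabilities. The overall success probability is at most
$$p^{-2}+(1-p^{-7/10}/2)^{p-1}\le1/(2p)$$
for large $p$. ∎
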